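# A SHORT PROOF OF THE OPTIMAL RATE FOR ESTIMATING FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

This paper gives a short and self-contained proof of the main result of Guerre, Perrigne, and Vuong (2000): a minimax bound on the uniform rate at which the density of private values can be estimated from bids, and the attainment of that rate by their two-step kernel estimator. The setting is theirs, with symmetric independent private values, a nonbinding reservation price, covariates, a varying number of bidders, and smooth densities bounded away from zero on a compact support. Errors are measured on inner compact sets. For the lower bound we perturb the probability of winning, so that no derivative of a perturbed inverse strategy has to be controlled. For the upper bound we use a cancellation in the first-order condition that treats all untrimmed bids at once.

KEYWORDS: First-price auctions, private values, minimax lower bound, two-step kernel estimation, uniform convergence.

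## 1. INTRODUCTION

MUCH OF THE STRUCTURAL ANALYSIS of auction data builds on Guerre, Perrigne, and Vuong (2000), hereafter GPV. They consider $L$ independent first-price auctions with $d$ covariates, symmetric independent private values, and a nonbinding reservation price. The conditional distribution of values and the density of the covariates have $R+1$ bounded derivatives, and densities are bounded away from zero on a compact support. Their main result has two halves. No estimator of the value density converges uniformly on an inner compact set with nonempty interior faster than $(L/\log L)^{R/(2R+d+3)}$ in the local minimax sense (their Theorem 2), and a two-step kernel estimator converges almost surely at this rate (their Theorem 3). The proofs draw on a characterization of rationalizable bid distributions, three propositions, eight technical lemmas, and Fano's lemma.

Later work has mostly concerned other estimators or finer properties. Marmer and Shneyerov (2012) and Luo and Wan (2018) reach the GPV rate with estimators based on quantiles. Pinkse and Schurter (2019) parametrize the bidder's problem by the probability of winning in order to impose shape restrictions. Ma, Marmer, and Shneyerov (2019) obtain asymptotic normality and confidence bands for the GPV estimator itself. We know of no earlier simplification of the two original theorems.

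Our purpose is to prove both theorems, for the same estimator and with no loss of generality, by a much shorter route. Three changes account for the savings.

(i) GPV perturb the bid density. They must then show that the result comes from some value density, and control $R$ derivatives of that density through an inverse function. We perturb the probability of winning by a bump with zero integral. The alternatives are then auction models by construction, their smoothness can be read off a formula, and the change in the bid density is needed only in the supremum norm.

(ii) GPV obtain two rates for the pseudo private values, because the bid density may lose a derivative at the boundary. We show that the lost derivative cancels in the combination that the estimator uses. One rate, the faster of the two, holds for every untrimmed bid.

(iii) The first step is evaluated only at the observations. Conditioning on one auction and applying a union bound therefore replaces the covering arguments for that step. No convergence rate for the boundary estimators is needed either.

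Beyond calculus and elementary probability, we use only Bernstein's inequality. The argument also yields slightly more than the original. The probability in the lower bound tends to one, and the construction does not rely on auctions with exactly two bidders.

Several ingredients are borrowed. The estimator, its comparison with an infeasible counterpart, the use of odd bumps, and the insight that the first-order condition gives the bid density extra smoothness are due to GPV. Guerre, Perrigne, and Vuong (2009) study the smoothness of equilibrium through bid quantiles, and the linear formula that we use for this purpose appears in Gimenes and Guerre (2022, Proposition 1). Lower bounds from many disjoint bumps go back to Khas'minskii (1978); see Tsybakov (2009, Chapter 2) for versions based on the chi-square divergence. Leave-one-out conditioning and the discretization of Lipschitz functions are standard devices.

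Section 2 recalls the model. Section 3 states the assumptions and the two theorems, and derives the second theorem from a bound on pseudo values. Section 4 concludes. The remaining proofs are in three appendices. No result of GPV is taken for granted.

## 2. MODEL AND IDENTIFICATION

### 2.1. *The First-Price Auction Model*

An object with characteristics $x$ is offered to $i\ge2$ risk neutral bidders. Their values are independent draws from $F(\cdot|x,i)$, which has density $f(\cdot|x,i)$ and support $[\underline v(x),\bar v(x)]$. The reservation price does not bind. Throughout we write $n=i-1$. In the symmetric equilibrium of Riley and Samuelson (1981), a bidder with value $v$ wins with probability $F(v|x,i)^n$ and bids

$$
s(v,x,i)=v-\frac{1}{F(v|x,i)^{n}}\int_{\underline v(x)}^{v}F(u|x,i)^{n}\,du, \tag{1}
$$

with $s(\underline v(x),x,i)=\underline v(x)$. The integral is the bidder's expected profit. For auctions $l=1,\dots,L$, the analyst observes $X_l$, $I_l$, and the bids $B_{pl}=s(V_{pl},X_l,I_l)$, $p=1,\dots,I_l$.

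### 2.2. *Nonparametric Identification*

Let $G(\cdot|x,i)$ and $g(\cdot|x,i)$ be the distribution and density of a bid, and let $\xi(\cdot,x,i)$ be the inverse of $s(\cdot,x,i)$. The first-order condition, which we verify in Proposition 1, can be written as

$$
G(b|x,i)=\psi(b,x,i)\,g(b|x,i),\qquad\text{where}\quad \psi(b,x,i)\equiv n\,[\xi(b,x,i)-b]. \tag{2}
$$

Thus $G$ determines $\xi$, and with it $F$. This is the identification argument of GPV. Equation (2) also expresses the density $g$ through $G$ and $\xi$ without differentiating either of them. Both of our proofs rest on this feature.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. *Regularity Assumptions and Key Properties*

A prime denotes a derivative with respect to the first argument, $|\cdot|$ is the maximum norm, and $A^\circ$ is the interior of $A$. A function belongs to $C^r(A)$ if it is continuous on $A$ and has continuous bounded partial derivatives up to order $r$ on $A^\circ$. The largest supremum norm among its derivatives of orders $0,\dots,r$ is $\|\cdot\|_r$. The letters $c$ and $C$ stand for positive constants that do not depend on $L$ and may change from line to line.

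Let $\mathcal X=[\underline x,\bar x]$ be a nondegenerate box in $\mathbb R^d$, $d\ge0$, and let $\mathcal I$ be a finite subset of $\{2,3,\dots\}$. The next two assumptions are those of GPV, where the compactness of the support is implicit.

ASSUMPTION A1: *The auctions are independent and identically distributed. The pair $(X_l,I_l)$ has density $f_m$ on $\mathcal X\times\mathcal I$. Given this pair, $V_{1l},\dots,V_{I_ll}$ are independent with distribution $F(\cdot|X_l,I_l)$.*

ASSUMPTION A2: *There is an integer $R\ge1$ such that, for every $i\in\mathcal I$:*

(i) *the support of $(V,X)$ given $I=i$ is the compact set $S=\{(v,x):x\in\mathcal X,\ \underline v(x)\le v\le\bar v(x)\}$;*

(ii) *$f(\cdot|\cdot,i)$ and $f_m(\cdot,i)$ are bounded away from zero on $S$ and $\mathcal X$;*

(iii) *$F(\cdot|\cdot,i)\in C^{R+1}(S)$ and $f_m(\cdot,i)\in C^{R+1}(\mathcal X)$.*

Put $\bar b(x,i)=s(\bar v(x),x,i)$ and $S_i=\{(b,x):x\in\mathcal X,\ \underline v(x)\le b\le\bar b(x,i)\}$.

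PROPOSITION 1: *Under A2, for every $i\in\mathcal I$:*

(i) *$\underline v$ and $\bar b(\cdot,i)$ are Lipschitz, and $(v,x)\mapsto(s(v,x,i),x)$ is a homeomorphism of $S$ onto $S_i$ that maps $S^\circ$ onto $S_i^\circ$;*

(ii) *$G(\cdot|\cdot,i)$ and $\psi(\cdot,\cdot,i)$ belong to $C^{R+1}(S_i)$;*

(iii) *on the interiors, $s'$ and $g$ lie between two positive constants, and (2) holds.*

The second property is the key to the lower bound. A local change in the probability of winning that has zero integral changes the bid density only locally, and by no more than the same order of magnitude. No bound on the derivatives of the change is involved.

PROPOSITION 2: *Let $F_0$ and $F_1$ satisfy A2 with the same support. Fix $i\in\mathcal I$ and closed boxes $D_1\subset D\subset S^\circ$. Suppose that*

$$
\delta(v,x)=F_1(v|x,i)^n-F_0(v|x,i)^n
$$

*vanishes outside $D_1$, and that $\int\delta(v,x)\,dv=0$ for every $x$. There are constants $c$ and $C$, depending only on $F_0$, $i$, and $D$, such that the following holds when $\|\delta\|_0\le c$. The bid densities $g_0(\cdot|\cdot,i)$ and $g_1(\cdot|\cdot,i)$ have the same support, they coincide outside a set of volume at most $C\operatorname{vol}(D_1)$, and $|g_1-g_0|\le C\|\delta\|_0$.*

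### 3.2. *Optimal Uniform Convergence Rate*

Write $f(v,x,i)=f(v|x,i)f_m(x,i)$, $f(v,x)=\sum_if(v,x,i)$, and $f(x)=\sum_if_m(x,i)$. The object of interest is $f(v|x)=f(v,x)/f(x)$. Define

$$
h=\Big(\frac{\log L}{L}\Big)^{1/(2R+d+3)},\qquad\text{so that}\qquad Lh^{2R+d+3}=\log L. \tag{3}
$$

The GPV rate is $h^{-R}$. Given a joint density $f_0$ and a number $M$, let $U_\epsilon(f_0)$ be the set of joint densities $f(v,x,i)$ that satisfy A2 with the same support as $f_0$, and for which $\|f-f_0\|_0<\epsilon$ and $\|f\|_R<M$. These norms include a maximum over $i$. Let $\Pr_f$ be the law of the observations under $f$.

THEOREM 1: *Let A1 hold, and let $f_0$ satisfy A2 with $\|f_0\|_R<M$. Let $\mathcal C\subset S^\circ$ be compact with nonempty interior. There is $\kappa>0$ such that, for every $\epsilon>0$,*

$$
\lim_{L\to\infty}\ \inf_{\hat f}\ \sup_{f\in U_\epsilon(f_0)}\ {\Pr}_f\Big(\sup_{(v,x)\in\mathcal C}|\hat f(v|x)-f(v|x)|>\kappa h^R\Big)=1,
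$$

*where the infimum is over all estimators based on the $L$ observed auctions.*

This contains Theorem 2 of GPV, which asserts a positive lower limit. The exponent can be read from Proposition 2. A bump of width $h$ and height $h^{R+1}$ in $F^n$ moves $f$ by an amount of order $h^R$, but moves $g$ only by $O(h^{R+1})$ on a set of volume $O(h^{d+1})$. The information in the sample is then of order at most $Lh^{2R+d+3}=\log L$. For a small enough multiple of the bump, this does not suffice to locate it among polynomially many positions.

### 3.3. *Definition of the Estimator*

We now recall the GPV estimator. Its first step estimates $G(b,x,i)=G(b|x,i)f_m(x,i)$ and $g(b,x,i)=g(b|x,i)f_m(x,i)$ by

$$
\tilde G(b,x,i)=\frac1{Lh_G^d}\sum_{l=1}^L\frac1{I_l}\sum_{p=1}^{I_l}\mathbf 1(B_{pl}\le b)\,K_G\Big(\frac{x-X_l}{h_G},\frac{i-I_l}{h_{GI}}\Big),
$$

$$
\tilde g(b,x,i)=\frac1{Lh_g^{d+1}}\sum_{l=1}^L\frac1{I_l}\sum_{p=1}^{I_l}K_g\Big(\frac{b-B_{pl}}{h_g},\frac{x-X_l}{h_g},\frac{i-I_l}{h_{gI}}\Big).
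$$

To estimate $S_i$, partition $\mathbb R^d$ into cubic cells of side $h_\partial$. Among the auctions whose covariate lies in the cell of $x$, let $\hat{\underline b}(x)$ be the lowest bid, and let $\hat{\bar b}(x,i)$ be the highest bid in those with $i$ bidders. We set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Put

$$
\hat S_i=\{(b,x):x\in\mathcal X,\ \hat{\underline b}(x)\le b\le\hat{\bar b}(x,i)\}.
$$

Let $W_g$ be the support of $K_g(\cdot/h_g,\cdot/h_g,0)$, and let $W_G$ be the product of $\{0\}$ with the support of $K_G(\cdot/h_G,0)$. The bid $B_{pl}$ is *retained* if $(B_{pl},X_l)+2W_g$ and $(B_{pl},X_l)+2W_G$ both lie in $\hat S_{I_l}$. Its pseudo value is then

$$
\hat V_{pl}=B_{pl}+\frac1{I_l-1}\,\frac{\tilde G(B_{pl},X_l,I_l)}{\tilde g(B_{pl},X_l,I_l)}. \tag{4}
$$

All other bids are *trimmed* and receive $\hat V_{pl}=+\infty$, so that they contribute nothing to the second step. That step sets $\hat f(v|x)=\hat f(v,x)/\hat f(x)$, where

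$$
\hat f(v,x)=\frac1{Lh_f^{d+1}}\sum_{l=1}^L\frac1{I_l}\sum_{p=1}^{I_l}K_f\Big(\frac{v-\hat V_{pl}}{h_f},\frac{x-X_l}{h_f}\Big),\qquad
\hat f(x)=\frac1{Lh_X^d}\sum_{l=1}^LK_X\Big(\frac{x-X_l}{h_X}\Big). \tag{5}
$$

A kernel has order $r$ if it integrates to one and its moments of degrees $1,\dots,r-1$ vanish.

ASSUMPTION A3: *The four kernels are bounded and compactly supported, and $K_f$ and $K_X$ are Lipschitz. The supports of $K_G(\cdot,0)$, $K_g(\cdot,\cdot,0)$, $K_f$, and $K_X$ are cubes centered at the origin. Their orders are $R+1$, $R+1$, $R$, and $R+1$, respectively.*

ASSUMPTION A4: *The bandwidths $h_{GI}$ and $h_{gI}$ tend to zero. The others are fixed positive multiples of the following sequences: $h$ for $h_g$ and $h_f$; $(\log L/L)^{1/(2R+d+2)}$ for $h_G$ and $h_X$; and $(\log L/L)^{1/(d+1)}$ for $h_\partial$.*

The bandwidths are those of GPV. Assumption A3 is weaker than theirs, which asks for symmetric kernels with two continuous derivatives. When $d=0$ there is a single cell and the value of $h_\partial$ is immaterial.

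Note that $h_G$, $h_X$, and $h_\partial$ are all $o(h)$. From now on, $L$ is large enough that $W_G\subset W_g$ and that only auctions with $I_l=i$ enter $\tilde G(\cdot,\cdot,i)$ and $\tilde g(\cdot,\cdot,i)$.

### 3.4. *Uniform Consistency*

Biases are handled by Taylor's formula. If $K$ is one of the kernels in A3, with order $r$, and $\varphi$ is $r$ times continuously differentiable on the cube $z+t\operatorname{supp}K$, then

$$
\Big|\int K(u)\,\varphi(z-tu)\,du-\varphi(z)\Big|\le C\|\varphi\|_r\,t^r, \tag{6}
$$

where the norm is taken on that cube. The random fluctuations of all kernel averages are handled by one lemma.

LEMMA 1: *Assume A1. For each $L$, let $T(z)=(Lw)^{-1}\sum_{l=1}^LY_l(z)$, where $w\ge\log L/L$ and $Y_l(z)$ is a measurable function of $z$ and auction $l$. Suppose that $|Y_l(z)|\le C_0$ and $\Pr(Y_l(z)\neq0)\le C_0w$ for all $z$ and $l$. Write $\bar T(z)=E\,T(z)$ for nonrandom $z$. Let $z_1,\dots,z_J$, with $J\le L^q$, be points each of which is nonrandom or a function of one specified auction. If $C_0$ and $q$ do not depend on $L$, then almost surely*

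$$
\max_{j\le J}|T(z_j)-\bar T(z_j)|=O\Big(\sqrt{\frac{\log L}{Lw}}\Big).
$$

We apply the lemma with $w=h_g^{d+1}$, $h_f^{d+1}$, $h_G^d$, or $h_X^d$. Its conditions on $Y_l$ hold because the kernels are bounded and compactly supported and the underlying densities are bounded. By (3) and A4, *the resulting bound is $O(h^{R+1})$ in all four cases.*

The next lemma is all that we need to know about trimming.

LEMMA 2: *Assume A1–A4, and fix $i\in\mathcal I$ and a compact set $\mathcal D\subset S_i^\circ$. Almost surely, for all large $L$:*

(i) *$z+2W_g\subset\hat S_i$ implies $z+W_g\subset S_i^\circ$;*

(ii) *$z+2W_g\subset\hat S_i$ for every $z\in\mathcal D$.*

PROPOSITION 3: *Under A1–A4, almost surely $|\hat V_{pl}-V_{pl}|=O(h^{R+1})$ uniformly over all retained bids.*

Proposition 3 of GPV gives this rate on inner compact sets, and $O(h^R)$ over all retained bids. We can now prove their Theorem 3.

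THEOREM 2: *Under A1–A4, for every compact set $\mathcal C\subset S^\circ$,*

$$
\sup_{(v,x)\in\mathcal C}|\hat f(v|x)-f(v|x)|=O\Big(\Big(\frac{\log L}{L}\Big)^{R/(2R+d+3)}\Big)\quad\text{almost surely.}
$$

PROOF OF THEOREM 2: Since $f(x)\ge c$ and $f(v,x)\le C$, it is enough to show that the two estimators in (5) have uniform errors $O(h^R)$. Choose a compact set $\mathcal C_1\subset S^\circ$ whose interior contains $\mathcal C$. All statements below hold almost surely for large $L$.

Take $O(L^{d+1})$ nonrandom points of $\mathcal C$ such that every point of $\mathcal C$ is within $1/L$ of one of them. Whatever the data, the estimators in (5) have Lipschitz constants $O(h^{-d-2})$ and $O(h_X^{-d-1})$. Over a distance $1/L$ they therefore vary by $O(h^{2R+1})$, while their targets vary by $O(1/L)$. It remains to bound the errors uniformly over the chosen points $y=(v,x)$.

Let $\tilde f(y)$ be defined as $\hat f(y)$, with the true values $V_{pl}$ in place of all the $\hat V_{pl}$, and let

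$$
H(y)=\frac1{Lh_f^{d+1}}\sum_{l=1}^L\frac1{I_l}\sum_{p=1}^{I_l}\mathbf 1\big(|(V_{pl},X_l)-y|\le(\rho_f+1)h_f\big),
$$

where $[-\rho_f,\rho_f]^{d+1}$ is the support of $K_f$. Since $EH(y)\le C$, Lemma 1 and (6) give

$$
\hat f(x)-f(x)=O(h^{R+1}),\qquad \tilde f(y)-f(y)=O(h^R),\qquad H(y)=O(1).
$$

Now compare $\hat f(y)$ with $\tilde f(y)$ term by term. By Proposition 1(i) and Lemma 2(ii), a trimmed bid has $(V_{pl},X_l)\notin\mathcal C_1$, so it contributes to neither sum. For a retained bid, Proposition 3 gives $|\hat V_{pl}-V_{pl}|/h_f=O(h^R)$, which is eventually below one. The two kernel values thus differ by $O(h^R)$, and both vanish unless the bid is counted in $H(y)$. Hence

$$
|\hat f(y)-\tilde f(y)|\le O(h^R)\,H(y)=O(h^R).
$$

*Q.E.D.*

## 4. CONCLUSION

Theorems 1 and 2 establish, under A1–A4, that $(L/\log L)^{R/(2R+d+3)}$ is the optimal uniform rate in the sense of GPV and that their estimator attains it. As in their paper, the lower bound is local minimax and the upper bound holds almost surely at each fixed distribution. Both bounds come from the absence of derivatives of $G$ and $\xi$ in (2). We have not revisited their characterization of rationalizable bid distributions, which the present proof does not need, or their extension to a binding reservation price.

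## APPENDIX A

### PROOFS OF MATHEMATICAL PROPERTIES

In this appendix $i$ is fixed and omitted from the notation.

PROOF OF PROPOSITION 1: Let $\mathcal T=[0,1]\times\mathcal X$. The map $(v,x)\mapsto(F(v|x),x)$ is a continuous bijection of the compact set $S$ onto $\mathcal T$, so its inverse $(\alpha,x)\mapsto(Q(\alpha,x),x)$ is continuous. In particular $\underline v=Q(0,\cdot)$ and $\bar v=Q(1,\cdot)$ are continuous, and the interiors correspond. By the inverse function theorem, the derivatives of $Q$ of orders $1,\dots,R+1$ are polynomials in $1/f$ and the derivatives of $F$ up to the same order, evaluated at $(Q,x)$. Hence $Q\in C^{R+1}(\mathcal T)$ and $c\le Q'\le C$.

Integrating (1) by parts and substituting $u=Q(t\alpha,x)$ gives

$$
\beta(\alpha,x)\equiv s(Q(\alpha,x),x)=n\int_0^1t^{n-1}Q(t\alpha,x)\,dt. \tag{A.1}
$$

Differentiation under the integral shows that $\beta\in C^{R+1}(\mathcal T)$ and $c\le\beta'\le C$. As $\mathcal T$ is convex, $\beta$ is Lipschitz, and so are $\underline v=\beta(0,\cdot)$ and $\bar b=\beta(1,\cdot)$. Moreover, $(\alpha,x)\mapsto(\beta(\alpha,x),x)$ is a homeomorphism of $\mathcal T$ onto $S_i$ that preserves interiors. This proves (i).

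The rank $F(V|x)$ is uniform given $X=x$, so $G(\cdot|x)$ is the inverse of $\beta(\cdot,x)$. The same inversion argument gives $G\in C^{R+1}(S_i)$, and then $\xi=Q(G,x)\in C^{R+1}(S_i)$. This proves (ii).

The bounds in (iii) follow from $g=1/\beta'(G,x)$ and $s'=\beta'(F,x)f$. Finally, (A.1) says that $\alpha^n\beta(\alpha,x)=n\int_0^\alpha u^{n-1}Q(u,x)\,du$. Differentiating gives $\alpha\beta'=n(Q-\beta)$, which is (2) at $\alpha=G(b|x)$. *Q.E.D.*

PROOF OF PROPOSITION 2: Write $\eta=\|\delta\|_0$. Outside $D_1$, both $\delta(v,x)$ and $\int_{\underline v(x)}^v\delta(u,x)\,du$ vanish, so $F_1=F_0$ and $s_1=s_0$ there by (1). On $D$ we have $F_0\ge c$. For small $\eta$, the definition of $\delta$ and (1) therefore give

$$
|F_1-F_0|+|s_1-s_0|\le C\eta. \tag{A.2}
$$

The two strategies agree at $\underline v(x)$ and $\bar v(x)$, so the maps $(v,x)\mapsto(s_j(v,x),x)$, $j=0,1$, are bijections of $S$ onto the same set $S_i$. Since they agree outside $D_1$, they send $D_1$ onto the same set $E$. Its volume is at most $C\operatorname{vol}(D_1)$ because $s_0'\le C$. Omitting $x$, equation (2) reads

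$$
g_j(b)=\frac{F_j(\xi_j(b))}{n\,[\xi_j(b)-b]},\qquad j=0,1. \tag{A.3}
$$

Thus $g_1=g_0$ outside $E$. On $E$, we use $s_0'\ge c$ and $s_0(\xi_0)=b=s_1(\xi_1)$ to obtain

$$
c\,|\xi_1-\xi_0|\le|s_0(\xi_1)-s_0(\xi_0)|=|s_0(\xi_1)-s_1(\xi_1)|\le C\eta.
$$

Together with (A.2) and $F_0'\le C$, this shows that the numerators in (A.3) differ by at most $C\eta$, as do the denominators. Also, $\xi_0-b\ge\min_D(v-s_0)>0$ on $E$. Hence $|g_1-g_0|\le C\eta$ for small $\eta$. *Q.E.D.*

## APPENDIX B

### PROOFS OF STATISTICAL PROPERTIES

### B.1. *The Lower Bound*

PROOF OF THEOREM 1: Fix any $i\in\mathcal I$ and a closed cube $D\subset\mathcal C$ with nonempty interior. For large $L$, it contains $N\ge c/h$ disjoint closed cubes $D_k$ of side $2h$, with centers $y_k=(v_k,x_k)$. Let $\phi$ be an infinitely differentiable function with compact support in $(-1,1)^{d+1}$, odd in its first argument, with $\phi'(0)=1$. For $a\in(0,1]$ and $y=(v,x)$, define

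$$
\delta_k(y)=a\,h^{R+1}\phi\Big(\frac{y-y_k}{h}\Big),\qquad F_k(v|x,i)=\big[F_0(v|x,i)^n+\delta_k(y)\big]^{1/n}. \tag{B.1}
$$

Leave $f_m$ unchanged, as well as the value distributions for other numbers of bidders. Call the resulting joint density $f_k$. The constants below do not depend on $a$, $k$, or $\epsilon$.

*Step 1: The alternatives are admissible and separated.* We have $\|\delta_k\|_r\le Cah^{R+1-r}$ for $0\le r\le R+1$. Outside $D$ nothing changes, while on $D$

$$
F_k-F_0=\omega_k\delta_k,\qquad \omega_k=\Big(\sum_{j=0}^{n-1}F_k^{\,j}F_0^{\,n-1-j}\Big)^{-1}.
$$

For large $L$, both $F_0^n$ and $F_0^n+\delta_k$ exceed a positive constant on $D$, and their derivatives up to order $R+1$ are bounded by a constant. The chain rule gives $\|\omega_k\|_{R+1}\le C$ on $D$. Leibniz's rule then yields

$$
\|f_k-f_0\|_0\le Cah^R,\qquad\|f_k-f_0\|_R\le Ca.
$$

By the first bound, $F_k'$ stays bounded away from zero for large $L$. Since $F_k=F_0$ near the boundary of $S$, it is a conditional distribution satisfying A2. Take $a$ small enough that $Ca<M-\|f_0\|_R$. Then, for each $\epsilon>0$, all the $f_k$ belong to $U_\epsilon(f_0)$ once $L$ is large.

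At $y_k$ we have $\delta_k=0$, $\delta_k'=ah^R$, and $\omega_k\ge1/n$. For $j\ne k$, $f_j$ agrees with $f_0$ there. Thus

$$
f_k(v_k|x_k)-f_j(v_k|x_k)\ge3\kappa h^R,\qquad\text{where}\quad\kappa=\frac a{3n}\inf_{x\in\mathcal X}\Pr(I=i|X=x)>0. \tag{B.2}
$$

*Step 2: The likelihood ratios have small second moments.* Since $\phi$ is odd in its first argument, Proposition 2 applies to $\delta_k$. As $g_0\ge c$, the function

$$
\chi_k(x)=\int\frac{[g_k(b|x,i)-g_0(b|x,i)]^2}{g_0(b|x,i)}\,db
$$

satisfies $\chi_k\le C$ and $\int\chi_k(x)\,dx\le Ca^2h^{2R+2}h^{d+1}=Ca^2\log L/L$.

The likelihood ratio of $f_k$ to $f_0$ for one auction is $\prod_{p=1}^ig_k(B_p|X,i)/g_0(B_p|X,i)$ if $I=i$, and one otherwise. Under $f_0$, its second moment given $(X,I)=(x,i)$ is $[1+\chi_k(x)]^i\le1+C\chi_k(x)$. The likelihood ratio $Z_k$ of the whole sample therefore satisfies

$$
E_0Z_k^2\le\Big(1+\frac{C_1a^2\log L}{L}\Big)^L\le L^{C_1a^2}
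$$

for some constant $C_1$. We now fix $a$ so that, in addition, $C_1a^2<1/(2R+d+3)$.

*Step 3: No estimator finds the bump.* Given an estimator $\hat f$, let $A_k$ be the event that $|\hat f(v_j|x_j)-f_k(v_j|x_j)|\le\kappa h^R$ for all $j\le N$. By (B.2) these events are disjoint, so $\Pr_{f_0}(A_k)\le1/N$ for some $k$. For this $k$, the Cauchy–Schwarz inequality gives

$$
{\Pr}_{f_k}(A_k)^2=\big(E_0[Z_k\mathbf 1_{A_k}]\big)^2\le\frac{L^{C_1a^2}}{N}\le C\,h\,L^{C_1a^2}.
$$

The right side does not depend on $\hat f$ and tends to zero. Outside $A_k$, the error on $\mathcal C$ exceeds $\kappa h^R$. *Q.E.D.*

### B.2. *The Pseudo Private Values*

PROOF OF PROPOSITION 3: Since $\mathcal I$ is finite, we may fix $i$ and omit it. For $z=(b,x)$, write $G(z)=G(b,x,i)$ and $g(z)=g(b,x,i)$, which include the factor $f_m$. By Proposition 1 and A2,

$$
G,\psi\in C^{R+1}(S_i),\qquad g=G'\in C^R(S_i^\circ),\qquad g\ge c,\qquad G=\psi g.
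$$

At a retained point $z=(B_{pl},X_l)$ with $I_l=i$, equations (2) and (4) give

$$
n(\hat V_{pl}-V_{pl})=\frac{[\tilde G(z)-G(z)]-\psi(z)[\tilde g(z)-g(z)]}{\tilde g(z)}. \tag{B.3}
$$

For nonrandom $z$, put $\bar G(z)=E\tilde G(z)$ and $\bar g(z)=E\tilde g(z)$. Each auction supplies at most $\max\mathcal I$ points $(B_{pl},X_l)$, and these depend on that auction alone. By Lemma 1, $\tilde G-\bar G$ and $\tilde g-\bar g$ are almost surely $O(h^{R+1})$ uniformly over all observed points, retained or not.

We turn to the biases. By Lemma 2(i), we need only consider points $z$ with $z+W_g\subset S_i^\circ$. Uniformly over such points, (6) gives

$$
\bar G(z)-G(z)=O(h^{R+1}),\qquad\bar g(z)-g(z)=O(h^R).
$$

In particular, the denominator in (B.3) is eventually bounded away from zero. It remains to show that multiplication by $\psi(z)$ improves the second bias by one order:

$$
\psi(z)[\bar g(z)-g(z)]=O(h^{R+1}). \tag{B.4}
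$$

Let $P_z$ be the Taylor polynomial of $g$ at $z$ of degree $R-1$. For $y\in z+W_g$, we have $g(y)-P_z(y)=O(h^R)$ and $\psi(y)-\psi(z)=O(h)$. Using $G=\psi g$,

$$
\psi(z)g(y)=G(y)-[\psi(y)-\psi(z)]\,g(y)=\varphi_z(y)+O(h^{R+1}),
$$

where

$$
\varphi_z(y)=G(y)-[\psi(y)-\psi(z)]\,P_z(y).
$$

The function $\varphi_z$ has $R+1$ continuous derivatives, bounded uniformly in $z$, and $\varphi_z(z)=\psi(z)g(z)$. Since $\bar g(z)=\int K_g(u,0)\,g(z-h_gu)\,du$, applying (6) to $\varphi_z$ with $r=R+1$ proves (B.4). The numerator in (B.3) is therefore $O(h^{R+1})$. *Q.E.D.*

## APPENDIX C

### PROOFS OF LEMMAS

PROOF OF LEMMA 1: We use Bernstein's inequality (Boucheron, Lugosi, and Massart (2013, Chapter 2)). If the $U_l$ are independent and centered, $|U_l|\le m$, and $\sum_l\operatorname{Var}U_l\le\sigma^2$, then for $t>0$

$$
\Pr\Big(\Big|\sum_lU_l\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2mt/3}\Big).
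$$

Fix $j$ and condition on the auction that determines $z_j$, if there is one. That auction contributes at most $2C_0$ in absolute value to $Lw[T(z_j)-\bar T(z_j)]$. The other terms are conditionally independent and centered, with $m=2C_0$ and $\sigma^2=C_0^3Lw$. Take $t=A\sqrt{Lw\log L}$, and note that $A\log L\le t\le ALw$. Then

$$
\Pr\big(Lw\,|T(z_j)-\bar T(z_j)|>t+2C_0\big)\le2\exp\Big(-\frac{A^2\log L}{2C_0^3+4C_0A/3}\Big)\le2L^{-q-2}
$$

for a large enough constant $A$. A union bound over $j$ and the Borel–Cantelli lemma complete the proof. *Q.E.D.*

PROOF OF LEMMA 2: (i) Every bid lies in its support and the boundaries are Lipschitz. Hence, for all $x\in\mathcal X$,

$$
\hat{\underline b}(x)\ge\underline v(x)-Ch_\partial,\qquad\hat{\bar b}(x,i)\le\bar b(x,i)+Ch_\partial.
$$

Write $W_g=[-\rho h_g,\rho h_g]^{d+1}$. If $z+2W_g\subset\hat S_i$ and $(b,x)\in z+W_g$, then $(b,x)+W_g\subset\hat S_i$. It follows that $x\in\mathcal X^\circ$ and

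$$
\underline v(x)+\rho h_g-Ch_\partial\le b\le\bar b(x,i)-\rho h_g+Ch_\partial.
$$

Since $h_\partial=o(h_g)$, the point $(b,x)$ is in $S_i^\circ$ for large $L$.

(ii) Choose $\eta>0$ so that the closed $3\eta$-neighborhood of $\mathcal D$ lies in $S_i$ and $\eta\le\inf_x[\bar b(x,i)-\underline v(x)]$. The infimum is positive because $g\le C$. For a cell $\pi\subset\mathcal X$, each of the events

$$
\{I_l=i,\ X_l\in\pi,\ B_{1l}\ge\bar b(X_l,i)-\eta\},\qquad\{I_l=i,\ X_l\in\pi,\ B_{1l}\le\underline v(X_l)+\eta\}
$$

has probability at least $c\eta h_\partial^d$. There are $O(L)$ such cells, and $Lh_\partial^d\ge cL^{1/(d+1)}$. The probability that, for some cell, one of the two events occurs in no auction is thus at most $CL\exp(-c\eta L^{1/(d+1)})$, which is summable. Almost surely for large $L$, we therefore have

$$
\hat{\underline b}(x)\le\underline v(x)+2\eta,\qquad\hat{\bar b}(x,i)\ge\bar b(x,i)-2\eta
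$$

whenever the cell of $x$ lies in $\mathcal X$. For large $L$, any $(b,x)\in\mathcal D+2W_g$ is within $\eta$ of $\mathcal D$. Its cell then lies in $\mathcal X$, and $\underline v(x)+2\eta\le b\le\bar b(x,i)-2\eta$. Hence $(b,x)\in\hat S_i$. *Q.E.D.*

## REFERENCES

BOUCHERON, S., G. LUGOSI, AND P. MASSART (2013): *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.

GIMENES, N., AND E. GUERRE (2022): "Quantile Regression Methods for First-Price Auctions," *Journal of Econometrics*, 226, 224–247; arXiv:1909.05542.

GUERRE, E., I. PERRIGNE, AND Q. VUONG (2000): "Optimal Nonparametric Estimation of First-Price Auctions," *Econometrica*, 68, 525–574.

——— (2009): "Nonparametric Identification of Risk Aversion in First-Price Auctions under Exclusion Restrictions," *Econometrica*, 77, 1193–1227, and Supplementary Material.

KHAS'MINSKII, R. Z. (1978): "A Lower Bound on the Risks of Nonparametric Estimates of Densities in the Uniform Metric," *Theory of Probability and its Applications*, 23, 794–798.

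LUO, Y., AND Y. WAN (2018): "Integrated-Quantile-Based Estimation for First-Price Auction Models," *Journal of Business and Economic Statistics*, 36, 173–180.

MA, J., V. MARMER, AND A. SHNEYEROV (2019): "Inference for First-Price Auctions with Guerre, Perrigne, and Vuong's Estimator," *Journal of Econometrics*, 211, 507–538.

MARMER, V., AND A. SHNEYEROV (2012): "Quantile-Based Nonparametric Inference for First-Price Auctions," *Journal of Econometrics*, 167, 345–357.

PINKSE, J., AND K. SCHURTER (2019): "Estimation of Auction Models with Shape Restrictions," arXiv:1912.07466.

RILEY, J. G., AND W. F. SAMUELSON (1981): "Optimal Auctions," *American Economic Review*, 71, 381–392.

TSYBAKOV, A. B. (2009): *Introduction to Nonparametric Estimation*. New York: Springer.
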